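# Reconstructing Data from the Decision Axis

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision axis of two class manifolds is the maximum margin boundary between them, and adversarial training with Voronoi constraints is designed to learn it. We ask whether this boundary determines the data that produced it, and show that the answer depends on the codimension. Two connected manifolds of codimension one are never determined by their axis. In every higher codimension, for generic manifolds, an arbitrarily small regular piece of the axis determines the nearest parts of both manifolds. For finite training sets in general position in three or more dimensions, two saddle vertices on a component of the boundary determine every sample along that component. We deduce tight lower bounds on the number of prototypes or network parameters needed to satisfy the Voronoi constraints. Finally we recover nearly orthogonal training sets in polynomial time by probing the boundary.

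**keywords:** adversarial training, decision axis, codimension, Voronoi diagrams, data reconstruction

## 1 Introduction

A robust classifier keeps its decision boundary far from the data. Khoury and Hadfield-Menell (2019) describe the ideal boundary as the *decision axis*, the set of points equidistant from two classes. They propose to approach it by training a model to be correct on the entire Voronoi cell of each sample. This leaves the model no freedom in placing its boundary, so anything that the boundary says about the data is available to the users of the model.

In this paper we ask how much it says. *Does the decision axis determine the data?* The simplest examples suggest that it does not, since a hyperplane is the axis of any pair of mirror images on opposite sides of it. A general axis is the set of centers of the empty spheres touching both classes, but it does not come with their radii. Our analysis shows that *codimension* supplies the missing information. Changing the radii usually turns the envelope of the spheres into a hypersurface, and for generic data only the true radii keep it low-dimensional.

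We make three contributions. First, we prove that generic $k$-manifolds in $\mathbb R^d$, $k\ge1$, can be recovered from their axis exactly when $d-k\ge2$. Finitely many derivatives of the axis at one point already determine the two nearest data points. Second, we give a combinatorial condition under which a finite training set can be recovered from its axis, and we show that generic training sets satisfying it admit no smaller exact representation. Third, we give a reconstruction algorithm for high-dimensional data.

## 2 Related Work

### 2.1 Robustness and Memorization

Song et al. (2019) observe experimentally that adversarial training helps membership inference, and Haim et al. (2022) reconstruct training images from network weights. In contrast, our results use only the decision regions. Kim et al. (2025) study ReLU networks that are correct on balls around $n$ samples. For small balls $\tilde O(\sqrt n+d)$ parameters suffice, and for large balls their lower bound has order $\sqrt{nd}+d\min(n,d)$. We show that Voronoi cells require $nd$.

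Eppstein (2022) computes the *relevant* samples, which suffice to reproduce a nearest neighbor classifier. Rohrer and Weber (2023) prove that, in general position, they form the unique smallest *subset* that does so. Theorem 5 gives conditions under which they are the unique smallest set when new points are allowed as well. Dickerson et al. (2010) and Black and So (2026) reconstruct point sets from queries that identify the nearest point. Our queries identify only its class.

### 2.2 Bisectors and Voronoi Diagrams

The medial axis transform of Blum (1967) recovers a shape from its axis *and* a radius function. Equidistant sets have mostly been studied in the forward direction, from the two sets to their bisector (Peternell, 2000; Ponce and Santibáñez, 2014). The inverse results closest to ours concern lines and points. A classical family of pairs of skew lines shares one bisector (Stachel, 2020), whereas a generic bisector in the hyperbolic bidisk determines its two points (Charette et al., 2016). We know of no earlier uniqueness theorem for general manifolds.

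Ash and Bolker (1985) and Hartvigsen (1992) recover sites from a complete Voronoi diagram. We borrow their observation that neighboring sites are mirror images, but we see only the facets between different classes.

## 3 The Geometry of the Decision Axis

We use the Euclidean norm and two classes. The decision axis of disjoint nonempty compact sets $A,B\subset\mathbb R^d$ is
$$\Lambda=\Lambda(A,B)=\{q:\operatorname{dist}(q,A)=\operatorname{dist}(q,B)\}.$$
Manifolds are smooth, compact and without boundary.

Let $A$ and $B$ be manifolds. A point $q\in\Lambda$ is *regular* if $x\mapsto\|x-q\|^2$ has a unique minimum on each of them, with positive definite Hessian. We call the minimizers $a(q)$ and $b(q)$ the *feet* of $q$. By the implicit function theorem they are smooth functions near $q$, and the axis is locally the zero set of
$$F(p)=\|p-a(p)\|^2-\|p-b(p)\|^2,\qquad \nabla F=2(b-a)\ne0. \tag{1}$$
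Thus the regular points form an open subset of $\Lambda$ and a smooth hypersurface, and they persist under small perturbations of the manifolds. They always exist: the midpoint $q$ of a closest pair $a,b$ satisfies $\|x-q\|^2\ge\|a-q\|^2+\frac12\|x-a\|^2$ on $A$, and similarly on $B$.

Move a regular point to the origin, and parametrize the manifolds by $\alpha(s)$ and $\beta(t)$, with the feet at $s=0$ and $t=0$. Then:

**(R)** The points $\alpha(0)$ and $\beta(0)$ are distinct and have equal norms. At $0$, both maps have injective differentials, and $\|\alpha\|^2$ and $\|\beta\|^2$ have zero gradient and positive definite Hessian.

The Taylor polynomials of $\alpha$ and $\beta$ of degree $N\ge2$ form an *$N$-jet* of the data at that point. We write $J_N$ for the space of all pairs of such polynomials, in $k$ variables each, that satisfy (R).

## 4 Recovering the Class Manifolds

Two restrictions are unavoidable. The axis cannot see a point of a smooth manifold that is hidden behind the rest of its class. Also, the boundaries of thin $\epsilon$-tubular neighborhoods of $A$ and $B$ have the same axis as $A$ and $B$, so we must bound the dimension of competing explanations.

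**Definition 1 (Determination).** Let $A,B$ be $k$-manifolds and let $U\subset\Lambda(A,B)$ be a relatively open set of regular points. A *rival* is a pair of disjoint manifolds $A',B'$, each of dimension at most $k$, with $U\subset\Lambda(A',B')$. We say that $U$ *determines its feet* if, for every rival and every $q\in U$, one of $a(q),b(q)$ is a nearest point to $q$ on $A'$ and the other is a nearest point on $B'$.

**Theorem 1.** *Fix two $k$-manifolds, $k\ge1$, and consider their pairs of disjoint embeddings $A,B\subset\mathbb R^d$ in the $C^\infty$ topology.*

1. *If $d-k\ge2$, then for a residual, hence dense, set of pairs, every such $U$ determines its feet.*
2. *If $d-k\ge2$, the following holds on an open dense set of pairs. If $A$ and $B$ are connected and real analytic, then $\{A,B\}$ is the only pair of connected real analytic manifolds of dimension at most $k$ with axis $\Lambda(A,B)$.*
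3. *If $d-k=1$, every pair of connected manifolds belongs to a one-parameter family of distinct pairs with the same axis.*

The rival need not be generic, close to the data, or of the same topological type. The first two parts follow from a statement about a single point of the axis. We say that two axes have *contact of order $N$* at a common regular point if their functions (1) satisfy $F'=\lambda F$, for some $\lambda$, up to terms of degree greater than $N$.

**Theorem 2.** *Let $1\le k\le d-2$. There are an integer $N=N(k,d)$ and an open dense set $J^\circ\subset J_N$ with the following property. Suppose that $q$ is regular for $A,B$, with a jet in $J^\circ$, and is also regular for manifolds $A',B'$ of dimension at most $k$. If the two axes have contact of order $N$ at $q$, then $\{a'(q),b'(q)\}=\{a(q),b(q)\}$.*

In particular, the local shape of the boundary determines the margin. The proof studies the two foliations of $\Lambda$ by the sets on which one foot is constant. It shows first that a rival has the same foliations. It then shows that a rival with different feet would force a sphere or hyperplane to be tangent to the data along a curve.

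This proof gives no explicit $N$ or $J^\circ$. For curves in dimension $d\ge4$ we have a condition that can be checked directly. Write $\hat x=(x,\|x\|^2)$.

**Theorem 3.** *Let $q$ be regular for two curves. Suppose that $\hat\beta-\hat\alpha,\hat\alpha_s,\hat\alpha_{ss},\hat\beta_t,\hat\beta_{tt}$ are linearly independent at the feet, and that no sphere or hyperplane contains arcs of both curves around the feet. Then every pair of curves that is regular at $q$ and has the same axis near $q$ has the same unordered pair of feet.*

## 5 Recovering the Training Set

Now let $X=A\cup B$ be finite, with at least $d+1$ points. A model *satisfies the Voronoi constraints* if it gives the label of $x$ to the whole interior of $\operatorname{Vor}x$, for every $x\in X$. Away from cell boundaries, such a model is the nearest neighbor classifier, whose two open decision regions are separated by $\Lambda(A,B)$.

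Write $\operatorname{nn}(q)$ for the set of samples nearest to $q$. A sample is *relevant* if it lies in $\operatorname{nn}(q)$ for some $q\in\Lambda$. We say that $X$ is in *general position* if no $d+1$ samples lie on a hyperplane, no $d+2$ lie on a sphere, and no sample is collinear with two vertices of its cell. A Voronoi vertex $v$ is a *saddle* if $\operatorname{nn}(v)$ contains at least two samples of each class.

**Theorem 4.** *Let $d\ge3$, and let $X$ and $X'$ be training sets in general position with the same decision regions. If a connected component $\Gamma$ of $\Lambda$ contains two saddles of $X$, then every point of $\Gamma$ has the same nearest samples in $X$ as in $X'$.*

The hypothesis is mild. The proof shows that a component without saddles lies on the boundary of a single convex cell.

For the next theorem we assume that the coordinates of the samples are algebraically independent over $\mathbb Q$. This implies general position, and it holds almost surely after adding any noise with a joint density.

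**Theorem 5.** *Let $d\ge3$ and let $X$ have algebraically independent coordinates. Suppose that every component of $\Lambda$ contains two saddles, and let $n$ be the number of relevant samples.*

1. *Every finite training set with the same decision regions has at least $n$ points. The only one with $n$ points is the set of relevant samples.*
2. *Every ReLU network whose sign satisfies the Voronoi constraints has at least $nd$ distinct parameter values. There is such a network with $O(nd)$ nonzero parameters.*

Ball constraints with slack do not force a model to reveal its samples. A model that is correct on the $\epsilon'$-balls around $X$ is also correct on the $\epsilon$-balls around every perturbation of $X$ by at most $\epsilon'-\epsilon$.

In high dimensions the reconstruction can be carried out in polynomial time. A *probe* takes a segment whose endpoints have different labels and returns a point of $\Lambda$ on it. This is the exact idealization of bisection with label queries. We count arithmetic operations on real numbers.

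**Theorem 6.** *Let $X$ have $n$ samples, at least three in each class, not all on one sphere or hyperplane. Suppose that $|\langle x,y\rangle-\mathbf 1_{x=y}|\le1/10$ for all $x,y\in X$. Given $n$, a randomized algorithm recovers $X$ and its labels with probability at least $2/3$, using $\operatorname{poly}(n,d)$ label queries, probes and operations.*

For a small constant $c>0$ and $d+2\le n\le e^{cd}$, independent samples from $\mathcal N(0,I/d)$ meet the geometric hypotheses with high probability. The exponent of $n$ in our analysis is large, and we have not optimized it.

## 6 Examples

**Circles.** The Circles dataset of Khoury and Hadfield-Menell has axis $x_1^2+x_2^2=4$ in every dimension. So do the concentric circles of radii $2\pm h$, for $0<h<2$. Thus Theorem 1 needs genericity in every codimension.

**Lines.** For $0<\theta<\pi/2$, the two lines through $(0,0,\pm\sin\theta\cos\theta)$ with directions $(\cos\theta,\pm\sin\theta,0)$ have axis $x_3=-x_1x_2$. This is the classical family mentioned in Section 2.2. A saddle shape alone therefore does not suffice in Theorem 2.

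**One saddle.** Take $d+1$ affinely independent samples, at least two in each class. The only saddle is their circumcenter, and dilating the samples about it preserves every cell. Thus Theorem 4 needs two saddles.

## 7 Conclusions

High codimension motivates Voronoi constraints, and it also allows the data to be read back from the resulting boundary. Our results concern exact Euclidean boundaries. They make no claim about the approximately trained $\|\cdot\|_\infty$ models of Khoury and Hadfield-Menell. Stability under approximate training and an explicit value of $N(k,d)$ remain open.

## A Omitted Proofs

### A.1 Proof of Theorem 2

We first treat formal power series with algebraically independent coefficients. As in Ax (1971), derivations of the coefficient field play the role of deformations.

Let $K$ be an ordered field, and let $\alpha\in K[[s_1,\dots,s_k]]^d$ and $\beta\in K[[t_1,\dots,t_k]]^d$ satisfy (R). Write $a_0,b_0$ for their constant terms and $T_A,T_B$ for the images of their differentials at $0$. By the formal implicit function theorem, the equations
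$$\langle p-\alpha(s),\partial_i\alpha(s)\rangle=0,\qquad\langle p-\beta(t),\partial_i\beta(t)\rangle=0 \tag{2}$$
have unique solutions $s(p),t(p)$ without constant terms. Put $a=\alpha(s(p))$ and $b=\beta(t(p))$, and define $F$ by (1). Again $\nabla F=2(b-a)$.

A derivation $\delta$ of $K$ acts on series coefficientwise. The terms of $\delta F$ involving $\delta s$ and $\delta t$ vanish by (2), so
$$\delta F=-2\langle p-a,(\delta\alpha)(s)\rangle+2\langle p-b,(\delta\beta)(t)\rangle. \tag{3}$$

The ring $\mathcal O=K[[p]]/(F)$ of functions on the axis is a power series ring in $d-1$ variables. Let $L$ be its fraction field. A *vector field* is an $L$-linear combination of the $d-1$ partial derivatives.

Differentiating (2) at $0$ gives $H\,ds(w)=(\langle w,\partial_i\alpha(0)\rangle)_i$, where $2H$ is the Hessian of $\|\alpha\|^2$. Hence
$$\langle w,da(w)\rangle=\langle H\,ds(w),ds(w)\rangle>0\quad\text{whenever }ds(w)\neq0. \tag{4}$$
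Since $a_0\perp T_A$ and $\langle a_0,b_0-a_0\rangle=-\frac12\|b_0-a_0\|^2$, we have $b_0-a_0\notin T_A$. So on the tangent space $(b_0-a_0)^\perp$ of the axis, $ds$ has rank $k$ and kernel $(T_A+K(b_0-a_0))^\perp$. Thus the $s_i$ belong to a coordinate system of $\mathcal O$, and the vector fields killing them form an $L$-space $\mathcal F_A$ of dimension $d-1-k$. Define $\mathcal F_B$ likewise.

We call the pair *skew* if
$$T_A+K(b_0-a_0)\ne T_B+K(b_0-a_0).$$
For a vector field $V$, let $E_V$ be the set of sums $g_0+\sum_ip_ig_i$ with all $g_i\in L$ killed by $V$.

**Lemma 7.** *Let $V,W$ be nonzero vector fields and let $u,\sigma\in L$ be nonzero. If $u\sigma^m\in E_V+E_W$ for infinitely many integers $m$, then $V\sigma=0$ or $W\sigma=0$.*

*Proof.* We use the standard argument that bounds the characteristic variety of a submodule (Hotta et al., 2008). Let $D$ be the ring of differential operators with coefficients in $L$, and let $D_j$ consist of those of order at most $j$. The associated graded ring, the ring of principal symbols, is a polynomial ring over $L$.

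The vectors $V^j(1,p_1,\dots,p_d)\in L^{d+1}$, $j\geq0$, are linearly dependent. Hence some operator $P_1=V^{e_1}+\sum_{j<e_1}f_jV^j$, with $e_1\ge1$, kills $1,p_1,\dots,p_d$, and therefore kills $E_V$. Choose $P_2$ of order $e_2$ for $W$ in the same way. Put $Q=P_1P_2$ and $e=e_1+e_2$.

Filter $M=D/DP_1\oplus D/DP_2$ by the images $M_j$ of $D_j\oplus D_j$. Operators commute up to lower order terms, so $QM_j\subset M_{j+e-1}$. Let $\mathbf1=(1,1)\in M_0$, and give $D\mathbf1$ the induced filtration. Its graded module is a submodule of the finitely generated graded module of $M$. By the Hilbert basis theorem it is generated by the classes of finitely many elements $R_i\mathbf1$. If $r$ bounds the orders of the $R_i$, induction on $j$ gives $D\mathbf1\cap M_j\subset D_{j+r}\mathbf1$. Therefore
$$Q^{r+1}\mathbf1\in D\mathbf1\cap M_{(r+1)(e-1)}\subset D_{(r+1)e-1}\mathbf1 .$$
Subtracting an operator of lower order from $Q^{r+1}$, we obtain $P\in DP_1\cap DP_2$ with the same principal symbol. This $P$ kills $E_V+E_W$.

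Finally, $P(u\sigma^m)/(u\sigma^m)$ is a polynomial in $m$ with coefficients in $L$. It has infinitely many roots, so it vanishes. Its coefficient of $m^{(r+1)e}$ is $(V\sigma/\sigma)^{(r+1)e_1}(W\sigma/\sigma)^{(r+1)e_2}$. ∎

**Lemma 8.** *Let $\alpha,\beta$ be skew. Suppose that their coefficients of degree at least two are algebraically independent over the field generated by their other coefficients. Let $\alpha',\beta'$ be series over $K$, in at most $k$ variables each, that satisfy (R) and $F'=\lambda F$ for some $\lambda\in K[[p]]$. Then $\{a_0',b_0'\}=\{a_0,b_0\}$.*

*Proof.* Taking gradients gives
$$b'-a'=\lambda(b-a)\quad\text{in }\mathcal O^d, \tag{5}$$
so $\lambda(0)\ne0$. By skewness there are $V\in\mathcal F_A$ and $W\in\mathcal F_B$, with coefficients in $\mathcal O$, such that $(Vt)(0)\ne0$ and $(Ws)(0)\ne0$. In particular $\mathcal F_A\ne\mathcal F_B$.

In characteristic zero, a derivation from a subfield into $K$ extends to $K$. By algebraic independence, we may therefore prescribe $\delta\alpha$ and $\delta\beta$ to be any series without constant or linear terms.

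*Step 1: the foliations agree.* Suppose there are $V'\in\mathcal F_{A'}\setminus\mathcal F_A$ and $W'\in\mathcal F_{B'}\setminus\mathcal F_A$. Choose a $K$-linear combination $\sigma$ of the $s_i$ with $V'\sigma\ne0$ and $W'\sigma\ne0$. For $m\ge2$, choose $\delta$ with $\delta\alpha=\sigma^ma_0$ and $\delta\beta=0$. In $\mathcal O$ we have $\delta F'=\lambda\,\delta F$, so (3) gives
$$\lambda\langle p-a,a_0\rangle\,\sigma^m=\langle p-a',(\delta\alpha')(s')\rangle-\langle p-b',(\delta\beta')(t')\rangle\in E_{V'}+E_{W'}.$$
The factor $\lambda\langle p-a,a_0\rangle$ has constant term $-\lambda(0)\|a_0\|^2\ne0$. This contradicts Lemma 7.

Hence $\mathcal F_A$ contains $\mathcal F_{A'}$ or $\mathcal F_{B'}$, and equals it by dimension. The same holds for $\mathcal F_B$. After exchanging $\alpha'$ and $\beta'$ if necessary, $\mathcal F_{A'}=\mathcal F_A$ and $\mathcal F_{B'}=\mathcal F_B$. In particular both primed series have $k$ variables.

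*Step 2: the tangent spaces agree.* Let $T,T'\subset L^d$ be spanned by the vectors $\partial_i\beta(t)$ and $\partial_i\beta'(t')$, respectively. Every $Z\in\mathcal F_B$ kills $t$ and $t'$. Applying $Z$, or $W$ twice, to (2) shows that both $T$ and $T'$ are orthogonal to $Zp$ and to $W^2p$.

The vectors $Zp$ span a subspace of $(b-a)^\perp$ of dimension $d-1-k$. Applying $W$ to $\langle Wp,b-a\rangle=0$ and using (4) gives
$$\langle W^2p,b-a\rangle=\langle Wp,Wa\rangle\ne0.$$
So the vectors $Zp$ and $W^2p$ together span a space of dimension $d-k$. It follows that $T=T'$ and $b-a\notin T$. By (2), the vector $b'-b=(p-b)-(p-b')$ is orthogonal to $T$.

Applying $V$ to (5) gives $(V\lambda)(b-a)=Vb'-\lambda Vb\in T$, so $V\lambda=0$. Then $V$ also kills $c=a'-\lambda a=b'-\lambda b$. The orthogonality just proved reads
$$\langle(\lambda-1)b+c,\ \partial_i\beta(t)\rangle=0\quad\text{for all }i. \tag{6}$$

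*Step 3: the feet agree.* Restrict to the integral curve of $V$ through $0$. Formally, we apply the local homomorphism $\mathcal O\to K[[\tau]]$ given by $g\mapsto\sum_m(V^mg)(0)\tau^m/m!$. It sends $\lambda-1$ and $c$ to their constant terms $\kappa$ and $c_0$. It sends $t$ to a nonzero series $\gamma(\tau)$ with $\gamma(0)=0$, say with $\gamma_1\ne0$. Put
$$G(t)=\kappa\|\beta(t)\|^2+2\langle c_0,\beta(t)\rangle .$$
By (6) we have $\nabla G(\gamma)=0$, and so $G(\gamma)=G(0)$.

Let $\nu=\kappa b_0+c_0=b_0'-b_0$. For $2\le m\le d+3$, choose $\delta_m$ with $\delta_m\beta=t_1^m\nu$. Some nontrivial $K$-linear combination $\delta$ of these $d+2$ derivations kills $\kappa$ and the $d$ coordinates of $c_0$. Then $\delta(G(0))=0$, and $\delta\beta=g(t_1)\nu$ for a nonzero polynomial $g$. Using $\nabla G(\gamma)=0$ once more,
$$0=\delta(G(\gamma))=2g(\gamma_1)\,\langle\kappa\beta(\gamma)+c_0,\nu\rangle .$$
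The series $g(\gamma_1)$ is nonzero, and the last factor has constant term $\|\nu\|^2$. Thus $b_0'=b_0$. By (5) and (R), both $a_0'$ and $a_0$ are the reflection of $b_0$ in $(b_0-a_0)^\perp$. ∎

*Proof of Theorem 2.* Write $y$ for the coefficients of $\alpha,\beta$ of degree at most one, and $z$ for the others. The independence hypothesis of Lemma 8 is the conjunction, over all integer polynomials $P$, of the sentences
$$\Gamma_P:\qquad P(y,\cdot)\text{ is the zero polynomial, or }P(y,z)\ne0 .$$

Fix the dimensions of $A'$ and $B'$. Add to the language of ordered fields a constant for each coefficient of $\alpha,\beta,s,t$, of their primed versions, and of $\lambda$. Consider the following first-order sentences:

- condition (R) and the coefficient equations of (2), for both pairs;
- skewness, and every $\Gamma_P$;
- the coefficient equations of $F'=\lambda F$;
- $\{a_0',b_0'\}\ne\{a_0,b_0\}$.

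By Lemma 8 no ordered field satisfies them all. By the compactness theorem of first-order logic, no ordered field satisfies a certain finite subset. Take such a subset for each of the finitely many pairs of dimensions. Choose $N\ge2$ larger than the degree of every coefficient and coefficient equation occurring in these subsets. The conclusion of the theorem then holds for every skew jet in $J_N$ that satisfies the finitely many $\Gamma_P$ that occur.

The set where one $\Gamma_P$ fails is the intersection of an open set and a closed set. It has empty interior, because $z$ can be perturbed freely with $y$ fixed. Hence it is nowhere dense.

Skewness is an open condition. If it fails, then $T_A=a_0^\perp\cap(T_B+\mathbb R(b_0-a_0))$. Since $0<k<d-1$, an arbitrarily small rotation of $\alpha$ fixing $a_0$ destroys this equality and preserves (R). The admissible jets therefore contain an open dense set $J^\circ$. ∎

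### A.2 Proof of Theorem 1

**Lemma 9.** *In the setting of Definition 1, the points that are regular for the rival are dense in $U$.*

*Proof.* Let $r=\operatorname{dist}(\cdot,A'\cup B')$, and take any small closed coordinate ball in $U$, with coordinate $x$. For large $C$, the function $r^2+C\|x\|^2$ attains its minimum at an interior point $q$. So near $q$ in $U$ there is a smooth $\phi\le r^2$ with $\phi(q)=r(q)^2$. The function $\Phi(p,y)=\|p-y\|^2-\phi(p)$ is nonnegative for $y\in A'\cup B'$, and it vanishes at $(q,y)$ for every nearest point $y$.

Differentiating in $p$ shows that all nearest points have the same projection onto the tangent hyperplane of $U$ at $q$. They lie on one sphere about $q$, so there are at most two. Thus each rival manifold has exactly one, and neither lies on the tangent hyperplane.

Suppose that a nonzero tangent vector $v$ at such a point $y$ is null for the Hessian in $y$. The full Hessian of $\Phi$ is positive semidefinite, so the mixed term $-2\langle w,v\rangle$ vanishes for all $w\in T_qU$. Hence $v$ is normal to $U$. Since $v\perp y-q$, this puts $y$ on the tangent hyperplane, a contradiction. ∎

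*Proof of (1).* Call a regular point *good* if it has a jet in $J^\circ$. Goodness persists under small changes of the point on the axis and of the embeddings. So for an open set $O\subset\mathbb R^d$, the set $\mathcal G_O$ of pairs with a good point in $O$ is open.

A pair with a regular point in $O$ lies in the closure of $\mathcal G_O$. Indeed, any nearby jet in $J_N$ is realized by adding small polynomials, multiplied by fixed cutoff functions, to $\alpha$ and $\beta$. Discard the boundaries of the sets $\mathcal G_O$, as $O$ ranges over a countable base. These boundaries are nowhere dense. For every remaining pair, the good points are open and dense among the regular points.

Given a rival, Lemma 9 shows that a dense subset of $U$ is both good and regular for the rival. Near such a point both axes are smooth hypersurfaces containing a piece of $U$, so they coincide, and Theorem 2 applies. Continuity of $a,b$ and compactness of $A',B'$ extend the conclusion to all of $U$.

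*Proof of (2).* Regular points always exist, so $\mathcal G_{\mathbb R^d}$ is open and dense. Take a pair in this set and another pair with the same axis. By Lemma 9 some good point is regular for both. After a possible exchange of labels, Theorem 2 and continuity give $a'=a$ and $b'=b$ on a neighborhood of it in $\Lambda$. The feet maps are submersions onto their images in $A$ and $B$, as shown after (4). So $A'$ contains an open subset of $A$, and $B'$ contains an open subset of $B$. Connected closed analytic submanifolds of equal dimension that share an open subset are equal.

*Proof of (3).* By the Jordan–Brouwer theorem, $A$ has two sides. Let $\Omega_A$ be the open side containing $B$, and define $\Omega_B$ symmetrically. A segment from a point outside $\Omega_A$ to $B$ meets $A$ first, so $\Lambda\subset\Omega_A\cap\Omega_B$.

For small $\epsilon>0$, replace each manifold by its parallel hypersurface at distance $\epsilon$ on that side. The new axis lies in the intersection of the new sides, by the same argument. So does the old axis, once $\epsilon<\frac12\operatorname{dist}(A,B)$. On this intersection both distance functions have decreased by exactly $\epsilon$, so the axes agree. ∎

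### A.3 Proof of Theorem 3

*Proof.* Take $q=0$. On the axis we have $b'-a'=\lambda(b-a)$ with $\lambda\ne0$, and $\|b\|^2-\|a\|^2=2\langle p,b-a\rangle$. Hence
$$\hat\beta'(t')-\hat\alpha'(s')=\lambda\,(\hat\beta(t)-\hat\alpha(s)). \tag{7}$$
At $0$ the vectors $\hat\beta-\hat\alpha,\hat\alpha_s,\hat\beta_t$ have last coordinate zero. So $b-a,\alpha_s,\beta_t$ are independent, and $(s,t)$ is a submersion on $\Lambda$. The map sending $(s,t)$ to the line spanned by $\hat\beta(t)-\hat\alpha(s)$ is an immersion into projective space. By (7) this line depends only on $(s',t')$. Therefore $(s',t')$ is also a submersion, and $s,t,\lambda$ are smooth functions of it. The map $(s',t')\mapsto(s,t)$ is a local diffeomorphism.

Apply $\partial_{s'}\partial_{t'}$ to (7). The left side vanishes. The coefficients of $\hat\alpha_{ss}$ and $\hat\beta_{tt}$ give $s_{s'}s_{t'}=t_{s'}t_{t'}=0$. After a possible exchange of labels, $s$ depends only on $s'$ and $t$ only on $t'$. The coefficients of $\hat\alpha_s$ and $\hat\beta_t$ then show that $\lambda$ is constant.

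Now $\hat\alpha'-\lambda\hat\alpha=\hat\beta'-\lambda\hat\beta$ depends only on $s'$ and only on $t'$, so it is a constant $(c,c_1)$. Both arcs satisfy $\|\lambda x+c\|^2=\lambda\|x\|^2+c_1$. By hypothesis this equation must be trivial, so $\lambda=1$ and $c=0$. ∎

### A.4 Proof of Theorem 4

Write $\rho_{ab}$ for the reflection in the bisector of $a$ and $b$. The next lemma uses the parallel redrawing argument familiar from rigidity theory.

**Lemma 10.** *Let $S$ contain at least two points of each class, with every four points affinely independent. Suppose that $\varphi:S\to\mathbb R^d$ satisfies $\varphi(b)=\rho_{ab}\varphi(a)$ for all $a,b$ of different classes. Then $\varphi(x)=x+\kappa x+c$ for a scalar $\kappa$ and a vector $c$, and $\kappa\|x\|^2+2\langle c,x\rangle$ is constant on $S$.*

*Proof.* Put $\xi(x)=\varphi(x)-x$. The reflection condition says that
$$\xi(b)-\xi(a)=\kappa_{ab}(b-a),\qquad\langle\xi(a)+\xi(b),b-a\rangle=0,$$
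for scalars $\kappa_{ab}$. Around a four-cycle $a_1b_1a_2b_2$, the only linear relations among the four differences are multiples of their alternating sum. So the four scalars agree. Any two pairs lie on a four-cycle, so all $\kappa_{ab}$ equal one number $\kappa$, and $\xi(x)=\kappa x+c$. The second equation gives the remaining claim. ∎

*Proof of Theorem 4.* A *marking* assigns a point $\varphi_q(x)$ to each $q\in\Gamma$ and $x\in\operatorname{nn}(q)$. We require it to be locally constant in $q\in\Gamma\cap\operatorname{Vor}x$, and to satisfy $\varphi_q(b)=\rho_{ab}\varphi_q(a)$ for $a,b$ of different classes.

We first show that $X'$ defines a marking. The set $\operatorname{nn}(q)$ is affinely independent. So near $q$ the axis has one facet for each pair $a,b\in\operatorname{nn}(q)$ of different classes, and these facets lie on distinct hyperplanes. Two of them share their sample from $A$ exactly when they meet in dimension $d-2$ and the decision region of $A$ is locally convex along the relative interior of their intersection. The same holds for $B$.

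These descriptions refer only to the decision regions. Matching facets by their hyperplanes therefore gives a bijection $\varphi_q:\operatorname{nn}(q)\to\operatorname{nn}'(q)$ that preserves classes and the bisectors between classes. Such a bijection is unique, so it is locally constant in $q$.

It remains to show that every marking is the identity. At a saddle $v$, apply Lemma 10 with the origin at $v$. The samples in $\operatorname{nn}(v)$ have equal norms and affinely span $\mathbb R^d$, so $c=0$. In the original coordinates,
$$\varphi_v(x)=x+\kappa_v(x-v).$$

The vertices and bounded edges of $\Gamma$ form a connected graph. Indeed, each facet is a polyhedron containing no line, and facets that meet share a vertex. Take a shortest path in this graph among those joining two distinct saddles, and call its ends $v$ and $w$. Each inner vertex has a *lone* sample of one class and $d$ samples of the other. An edge of $\Gamma$ at this vertex retains the lone sample and $d-1\ge2$ of the others. Consecutive inner vertices therefore have the same lone sample.

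Whether or not there are inner vertices, some sample $x$ is thus nearest along the whole path. Hence $\kappa_v(x-v)=\kappa_w(x-w)$. Since $x,v,w$ are not collinear, $\kappa_v=0$.

Finally, if $\varphi_q$ fixes one sample, the reflection equations force it to fix all of $\operatorname{nn}(q)$. The set of $q$ where $\varphi_q$ is the identity is therefore open and closed in $\Gamma$. It contains $v$, so it is all of $\Gamma$. ∎

### A.5 Proof of Theorem 5

*Proof.* Let $E$ be the field generated by the coefficients of the facet hyperplanes, each normalized so that one coefficient is $1$. Markings are the solutions of a finite linear system over $E$. It has one vector unknown for each sample $x$ and each component of $\Lambda\cap\operatorname{Vor}x$, and one reflection equation for each facet. By Section A.4 its only solution consists of the relevant samples. Their coordinates therefore lie in $E$, which has transcendence degree at least $nd$.

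We begin with (1). Suppose that $X'$ has the same decision regions. Each facet hyperplane bisects two points of $X'$, so $E$ lies in the field generated by the coordinates of $X'$. Hence $|X'|\ge n$. In the case of equality these coordinates are algebraically independent, so $X'$ is in general position, and Theorem 4 identifies it with the relevant samples. Conversely, the relevant samples do give the same decision regions (Eppstein, 2022).

Next we prove (2). A ReLU network is continuous and piecewise affine, with pieces defined over the field generated by its parameters. It vanishes on each facet, because it has opposite signs on the two sides. Near a generic point of the facet, it agrees on one side with a single nonzero affine function. The zero set of this function is the facet hyperplane. So the parameters generate a field containing $E$, and at least $nd$ of them are distinct. For the upper bound, compute
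$$\max_{a}\,(2\langle p,a\rangle-\|a\|^2)-\max_{b}\,(2\langle p,b\rangle-\|b\|^2)$$
over the relevant samples, using two binary trees of pairwise maxima. ∎

### A.6 Proof of Theorem 6

*Proof.* We collect hyperplanes by probing, in the manner of Baum (1991). In one trial, draw independent standard Gaussian vectors $g,h$, and independent points $w_0,\dots,w_d$ uniform in the unit ball. If each segment $[g+w_i,h+w_i]$ has endpoints with different labels, probe all of them. If the $d+1$ answers lie on a hyperplane, record it.

Almost surely the first $d$ answers are affinely independent, as one sees by projecting along $h-g$. Given the first $d$ segments, there are finitely many possibilities for the hyperplane $H$ that these answers span. If $H$ is not a bisector between the classes, then $H\cap\Lambda$ has dimension at most $d-2$, and the last segment almost surely misses it. So only true bisectors are recorded.

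Fix $a\in A$ and $b\in B$, and put $\sigma=2\sqrt{\log n}$. Since $n\ge6$, a union bound shows that the symmetric set
$$Q=\{u:|\langle u,x\rangle|\le\sigma\text{ for all }x\in X\}$$
has Gaussian measure at least $1/2$. Translating a symmetric set by $z$ multiplies its Gaussian measure by at least $e^{-\|z\|^2/2}$. So with probability $n^{-O(1)}$ we have $g\in Q+20\sigma a$ and $h\in Q+20\sigma b$.

In that event, every point of every segment has the form
$$p=20\sigma((1-\mu)a+\mu b)+u,\qquad 0\le\mu\le1,\qquad|\langle u,x\rangle|\le2\sigma\ \text{ for all }x\in X.$$
Then $\max(\langle p,a\rangle,\langle p,b\rangle)\ge6\sigma$, whereas $\langle p,x\rangle\le4\sigma$ for every other sample. The squared norms of the samples differ by at most $1/5$, so only $a$ or $b$ can be nearest to $p$. The same estimates show that $a$ is nearest when $\mu=0$ and $b$ is nearest when $\mu=1$. The trial therefore records the bisector of $a$ and $b$. After polynomially many trials, every bisector between the classes has been recorded with probability at least $2/3$.

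It remains to assemble the bisectors. Any set of at most eight samples has a strictly diagonally dominant Gram matrix, and so is linearly independent. Hence distinct pairs have distinct bisectors, and four distinct bisectors have linearly dependent normals exactly when their pairs form a four-cycle. Two disjoint pairs lie on exactly one four-cycle. Two pairs sharing a sample lie on at least two, since each class has at least three samples.

We can thus decide which bisectors share a sample. Two such bisectors, together with all those that share a sample with both, are exactly the bisectors of that sample. This recovers the complete bipartite graph, with a known reflection on each edge.

Solve the linear system $\varphi(b)=\rho_{ab}\varphi(a)$ on this graph. Since $X$ lies on no sphere or hyperplane, Lemma 10 gives $\kappa=0$ and $c=0$, so the only solution is $X$. One more query at each sample gives its label. ∎
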